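# Robust Completeness and Its Limits for Control Synthesis of Stochastic Systems with Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthesis method is robustly complete if it finds a correct controller whenever a slightly more perturbed system admits one. Meng and Liu proposed abstractions with this property for fully observed stochastic systems, and discussed noisy observations without proof. We show that, under noisy observations, the answer depends on the norm that bounds the perturbations. Throughout, policies may randomize, perturbations may depend on the history and the current noise, and specifications are ω-regular properties of the state.

Suppose first that the dynamics and the sensor are perturbed in $\mathcal L^p$, with $p$ a positive integer. For computable Lipschitz systems on a bounded workspace with rectangular labels, and any positive slack in both perturbation radii, we compute a finite-memory controller. Its guarantee is at least the optimum of the more perturbed system, up to any prescribed error.

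For almost surely bounded perturbations, no such method exists. We give one four-dimensional saturated linear plant with bounded process noise, whose entire state is measured with Gaussian noise of any positive variance. Given a specification, it is $\Pi^0_2$-hard to distinguish robust value 1 from unperturbed value 0. The same problem is decidable without measurement noise.

## I. INTRODUCTION

Exact controller synthesis for nonlinear systems is undecidable. A standard remedy is to leave a margin: an algorithm must either control the given system or show that a slightly perturbed system cannot be controlled. On a bounded state space, the margin pays for a discretization, and the resulting finite problem can be solved.

With noisy observations, the last step fails. Discretization yields a partially observable finite model, whose optimal probabilities cannot in general be approximated [1]. The question is whether the margin also removes this second source of undecidability.

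### A. Related Work

The idea that robustness restores decidability appears in [2], [3]. Robustly complete abstractions were constructed for non-stochastic control systems in [4]. Meng and Liu treated stochastic verification [5] and fully observed stochastic control [6] under $\mathcal L^1$ perturbations. Section V of [6] suggests, without proof, that noisy observations can be handled by abstracting the optimal filter. That suggestion is our starting point. Recent work on optimality of abstraction refinement [7] concerns state feedback.

For finite partially observable Markov decision processes (POMDPs), positive results need special structure, such as revelations of the state [8], posterior determinism [9], or a Doeblin condition that resets the belief [10]. These conditions need not hold here, because the specification automaton is hidden and may remember its past forever.

Latha et al. [11] show that polytopic robust POMDPs are equivalent to partially observable games, and deduce undecidability for a given uncertainty set. Their problem has no margin. The closest negative result, by Fijalkow et al. [12], shows that the value 1 problem for probabilistic automata stays undecidable when the transition probabilities are changed once and for all. Discretization errors, however, vary along a trajectory.

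We use three existing ideas. The first is self-generating sets of payoff vectors, with local covering arguments, from repeated games [13], [14]. The second is the simulation of a coin by adding two players' choices [15]. The third is the use of parities to hide a bit from a noisy observer [16].

### B. Contributions

- For every finite integer $p\ge1$, we prove robustly complete output-feedback synthesis, up to any prescribed error in probability, for all ω-regular state specifications (Theorem IV.4). We assume effective data and positive slack in both radii, but no observability or filter stability.
- The main step shows that a class of partially observable parity games has computable values and nearly optimal finite-memory policies (Theorem IV.3).
- For $p=\infty$, we prove that robust completeness fails for one fixed plant with a full-state Gaussian sensor (Theorem V.3). No sound, effectively enumerable family of certificates is robustly complete for this plant.

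Under Assumption II.1, the resulting picture is as follows. The first column is essentially the result of [6], and we include a short proof for comparison.

| Perturbations | Exact state measurement | Noisy measurement |
|---|---|---|
| $\mathcal L^p$, $p<\infty$ | robustly complete | **robustly complete** |
| $\mathcal L^\infty$, bounded process noise | robustly complete | **$\Pi^0_2$-hard** |

Section II fixes the model and Section III constructs the abstractions. Sections IV and V prove the positive and negative results. Section VI concludes.

### C. Conventions for Notation

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_p$ for the $\mathcal L^p$ norm of a random vector, and $\mathfrak P(A)$ for the probability distributions on a finite set $A$. The exponent $p$ is a positive integer or $\infty$. Inequalities and squares of vectors are coordinatewise. Addition modulo 2 is $\oplus$.

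## II. PRELIMINARIES

### A. The Concrete Systems

We consider
$$
\begin{aligned}
X_{t+1}&=f(X_t,u_t)+b(X_t)w_t+\xi_t,\\
Y_{t+1}&=h(X_{t+1})+\sigma\beta_{t+1}+\zeta_{t+1},
\end{aligned}\tag{1}
$$
with known initial state $x_0$, inputs $u_t\in\mathcal U$, and $\sigma\ge0$. The sequences $(w_t)$ and $(\beta_t)$ are i.i.d. and independent of each other, and $\beta_t$ is standard Gaussian. The terms $\xi_t,\zeta_t$ are perturbations.

States in a workspace $\mathcal W\ni x_0$ carry labels from a finite alphabet. The complement $\Delta$ has its own label, which is repeated forever once $\Delta$ is entered. A specification $\Psi$ is an ω-regular set of label sequences, given by a deterministic parity automaton. A run is accepting if the largest priority seen infinitely often is even.

**Assumption II.1.**

1. $\mathcal W$ is a bounded box, partitioned into finitely many rational boxes with constant labels. The set $\mathcal U$ is a finite union of compact rational boxes, possibly points. Both $x_0$ and $\sigma$ are rational.
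2. The maps $f,b,h$ are computable, with known Lipschitz bounds for $x\in\overline{\mathcal W}$ and $u\in\mathcal U$.
3. For each $\eta>0$, one can compute a law with finitely many rational atoms and rational weights whose $p$-Wasserstein distance from the law of $w_t$ is at most $\eta$.

Standard Gaussian noise satisfies the last item for $p<\infty$. Uniform noise on a rational box satisfies it for all $p$.

### B. Policies and Perturbations

A *policy* $\kappa$ draws $u_t$ from a distribution that depends measurably on $Y_1,\dots,Y_t$ and $u_0,\dots,u_{t-1}$. A controller with private random memory induces an equivalent policy, by conditioning on this history. A *finite-memory* policy is implemented by a finite probabilistic automaton that reads quantized measurements.

Let $\mathcal F_t$ be the history of (1) up to and including $u_t$. Let $\mathcal F'_t$ also include $w_t$ and $\xi_t$.

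**Definition II.2.** A *perturbation of radii $(\vartheta,\varsigma)$* chooses $\xi_t$ from $\mathcal F_t$ and $w_t$, and chooses $\zeta_{t+1}$ from $\mathcal F'_t$ and $\beta_{t+1}$, possibly at random, subject to
$$
\mathbf E[|\xi_t|^p\mid\mathcal F_t]\le\vartheta^p,\qquad
\mathbf E[|\zeta_{t+1}|^p\mid\mathcal F'_t]\le\varsigma^p .
$$
For $p=\infty$, the constraints are $|\xi_t|\le\vartheta$ and $|\zeta_{t+1}|\le\varsigma$ almost surely.

Thus each conditional transition law ranges over a Wasserstein ball, as in the completeness argument of [6]. The *guarantee* of $\kappa$ and the *robust value* are
$$
V_p^\kappa(\vartheta,\varsigma)=\inf\mathbf P^\kappa(X\vDash\Psi),\qquad
V_p(\vartheta,\varsigma)=\sup_\kappa V_p^\kappa(\vartheta,\varsigma),
$$
where the infimum is over perturbations of these radii. We write $V_{\rm nom}$ for the value at radii $(0,0)$.

### C. Finite Games

A *game* has finite sets of states $S$, actions $\mathit{Act}$ and observations $O$, an initial state $s_0$, and priorities on $S$. Each state $s$ has a finite nonempty set of *moves*.

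In each step, the controller draws an action $a$. An adversary, who sees the whole play including $a$, then chooses a move $m$. The next state and observation have the rational law $P(s',o\mid s,a,m)$. The controller sees only its actions and the observations, and wants the parity condition to hold. Guarantees and the value are defined as above.

## III. SOUNDNESS AND PRECISION OF THE ABSTRACTIONS

Fix a rational $\eta>0$. Partition $\mathcal W$ into rational boxes, called cells, on which the label is constant. Let $Q$ consist of the cells and $\Delta$. Choose a finite rational set $\mathit{Act}\subseteq\mathcal U$, and let $[u]$ be a point of $\mathit{Act}$ nearest to $u$.

By Assumption II.1, we can make these choices fine enough, and couple $w$ with a finitely valued rational $\hat w$, so that
$$
\|f(x,u)+b(x)w-Z_{q,[u]}\|_p\le\eta\qquad(x\in q,\ u\in\mathcal U)\tag{2}
$$
for every cell $q$. Here $Z_{q,a}=f_{q,a}+b_q\hat w$, where $f_{q,a}$ and $b_q$ are rational approximations of $f$ and $b$. For $p<\infty$, we likewise choose $Z_q=h_q+\sigma\hat\beta$ with
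$$
\|h(x)+\sigma\beta-Z_q\|_p\le\eta\qquad(x\in q).\tag{3}
$$
Let $O$ be a finite rational $\eta$-net of a closed box that contains the values of all $Z_q$. To quantize a measurement $y$, project it coordinatewise onto this box and take a nearest point $[y]\in O$.

**Definition III.1.** For a cell $q$, define:

- $\mathcal P_r(q,a)$, the set of laws of $Q$-valued variables $I$ that can be coupled with $Z_{q,a}$ so that $\|\operatorname{dist}(Z_{q,a},I)\|_p\le r$;
- $\mathcal H_{r'}(q)$, for $r'\ge\eta$, the set of laws of $O$-valued variables $J$ that can be coupled with $Z_q$ so that $\|Z_q-J\|_p\le r'$.

The state $\Delta$ is absorbing, and $\mathcal H_{r'}(\Delta)=\mathfrak P(O)$.

In the abstraction $\mathbb{IA}(r,r')$, the controller chooses $a$. The adversary chooses the law of the next state $q'$ from $\mathcal P_r(q,a)$, and then the law of the observation from $\mathcal H_{r'}(q')$. We denote its value by $\hat V(r,r')$.

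The constraints are linear in the coupling. For rational radii, these sets are therefore computable nonempty rational polytopes.

**Lemma III.2.** Let $p<\infty$.

1. A policy of $\mathbb{IA}(\vartheta+\eta,\varsigma+2\eta)$, applied to the measurements $[Y_t]$, guarantees at least as much on (1) with radii $(\vartheta,\varsigma)$ as it does on the abstraction.
2. $V_p(r+2\eta,r'+\eta)\le\hat V(r,r')$.

*Proof.* 1) Condition on $\mathcal F_t$, with $X_t\in q$ and $u_t=a$, and draw $\hat w$ from its conditional law given $w_t$. By (2), $\|X_{t+1}-Z_{q,a}\|_p\le\vartheta+\eta$. So the next abstract state has its law in $\mathcal P_{\vartheta+\eta}(q,a)$.

Now condition on $\mathcal F'_t$, with $X_{t+1}$ in a cell $q'$. By (3), $\|Y_{t+1}-Z_{q'}\|_p\le\varsigma+\eta$. The projection is nonexpansive and fixes $Z_{q'}$, so $\|[Y_{t+1}]-Z_{q'}\|_p\le\varsigma+2\eta$.

By convexity, both memberships persist when we condition only on the abstract history. The quantized play is thus generated by an abstract adversary.

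2) Given a concrete policy, let the abstract controller run it on the observations in $O$ and play $[u_t]$. Fix any abstract adversary. We reproduce the resulting play by a perturbation.

Given $w_t$, draw $\hat w$, and then draw $I$ using the coupling for the adversary's chosen law. Move the state to a point of $I$ within distance $\operatorname{dist}(Z_{q,[u_t]},I)+\eta$ of $Z_{q,[u_t]}$. By (2), this costs at most $r+2\eta$. Similarly, draw $J$ and move the measurement to $J$, at cost at most $r'+\eta$. The two label sequences have the same law. ∎

**Proposition III.3** (Exact measurements; cf. [6]). Under Assumption II.1, let $Y_t=X_t$ and let $p$ be finite or infinite. For rational $0\le\vartheta_1<\vartheta_2$, one can compute a finite-memory policy $\kappa$ and a rational $v$ with
$$V_p(\vartheta_2,0)\le v\le V_p^\kappa(\vartheta_1,0).$$

*Proof.* Take $\eta=(\vartheta_2-\vartheta_1)/3$. Consider the perfect-information game on the product of $Q$ and the automaton, in which the adversary chooses vertices of $\mathcal P_{\vartheta_1+\eta}(q,a)$. Its rational value $v$, and optimal positional strategies for both players, are computable [17].

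Transfer these strategies to (1) by the state parts of the preceding proof, which also hold for $p=\infty$. The controller's strategy guarantees $v$ at radius $\vartheta_1$. The adversary's strategy costs at most $\vartheta_2$. It fixes the law of the next abstract state conditionally on the entire concrete past, so it holds every concrete policy to at most $v$. ∎

## IV. ROBUST COMPLETENESS UNDER $\mathcal L^p$ PERTURBATIONS

Lemma III.2 does not yet give an algorithm, since the abstractions are partially observed. We will use the remaining margin to place a solvable game between two abstractions.

### A. Trembling Games

**Definition IV.1.** A game is *trembling* if, for each state $s$ and move $m$, there is a set $N(s,m)\subseteq S$ such that
$$
P(s',o\mid s,a,m)>0\iff s'\in N(s,m)
$$
for all actions $a$ and observations $o$.

Such a game need not mix. The adversary may stay indefinitely in one of several hidden modes, and leave when the controller's memory is least prepared for it.

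Fix a trembling game. We begin with three reductions.

**Reduction to safety.** An *end component* is a nonempty set $C$ of states, with a nonempty set of moves at each of them, such that these moves stay in $C$ and make it strongly connected. The notion depends only on $N$.

Positive transition probabilities are bounded below. Hence the state-move pairs used infinitely often almost surely form an end component, as for Markov decision processes [18].

Let $B$ be the union of the end components whose largest priority is odd. From a state of $B$, the adversary wins almost surely by choosing uniformly among the moves of such a component. A play that avoids $B$ almost surely satisfies the parity condition. So the guarantee of each policy equals its worst-case probability of avoiding $B$. We adopt this objective and make the states of $B$ absorbing, with uniform observations.

**Removal of periodicity.** Let $\ell=|S|!$, and add a time counter modulo $\ell$ to the state. We still call the state space $S$. It now consists of $\ell$ *layers*, visited cyclically.

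Its maximal end components (MECs) are disjoint. A move at $s$ is *internal* if $s$ lies in a MEC that contains $N(s,m)$, and *external* otherwise. There is $k_0\ge1$ with the following property.

> (P) If $k\ge k_0$, the states $s,s'$ lie in the same MEC, and $s'$ lies $k$ layers after $s$, then a path of exactly $k$ internal moves leads from $s$ to $s'$.

To see this, project a MEC $C$ to the old game. The projection is an end component. In its full lift, every edge lies on a cycle, obtained by repeating an old cycle $\ell$ times. So the lift is a disjoint union of end components, and by maximality $C$ is one of them. Repeating a simple old cycle gives a closed path of length $\ell$ in $C$. Thus $C$ has period exactly $\ell$, its cyclic classes are its layers, and (P) follows.

**A potential for external moves.** Collapse each MEC to a point, delete the internal moves, and let one player choose both $a$ and $m$. The resulting Markov decision process has no end component, so its maximal expected duration is finite. This duration defines $\phi:S\to[0,\infty)$, constant on MECs, with
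$$
\phi(s)\ge1+\sum_{s',o}P(s',o\mid s,a,m)\,\phi(s')\tag{4}
$$
for every action $a$ and external move $m$.

### B. Finite Memory Is Nearly Optimal

A *vector* is a real function $\alpha$ on one layer with $\alpha\le\mathbf 1_{S\setminus B}$. It is *generated* by $\pi\in\mathfrak P(\mathit{Act})$ and vectors $\alpha_{a,o}$ on the next layer if
$$
\alpha(s)\le\sum_a\pi(a)\min_m\sum_{s',o}P(s',o\mid s,a,m)\,\alpha_{a,o}(s')\tag{5}
$$
for all $s$ in its layer. A set of vectors is *self-generating* if each member is generated by members of the set. The closure of a bounded self-generating set is self-generating, by passing to convergent subsequences in (5).

Let $K$ be bounded and self-generating, and fix generators for each member. Each $\alpha\in K$ then defines a policy with memory $K$: draw $a$ from $\pi$, observe $o$, and replace $\alpha$ by $\alpha_{a,o}$.

Call an action-observation history $\mathfrak h$ *feasible* if each of its actions had positive probability when chosen. Write $\alpha_{\mathfrak h}$ for the memory after $\mathfrak h$, and $A_t$ and $S_t$ for the memory and the state at time $t$. By (5),
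$$R_t=A_t(S_t)$$
is a bounded submartingale against every adversary. Since $R_t\le\mathbf 1\{S_t\notin B\}$, the policy guarantees at least $\alpha(s)$ from $s$.

We also use *backward recursion*. Assign a terminal vector to each feasible history of length $k$, and apply (5) with equality, using the action distributions of this policy. This gives finitely many vectors, each generated by the following ones. The root vector is the worst-case expected terminal payoff.

**Lemma IV.2.** Let $K$ be a compact self-generating set of nonnegative vectors in a trembling game. For every $\delta>0$, there is a finite self-generating set $F$ such that each $\alpha\in K$ satisfies $\alpha-\delta\le\alpha^+$ for some $\alpha^+\in F$ on the same layer.

*Proof.* Call a MEC $C$ *settled* for $K$ if there is a constant $c$ such that $\alpha(s)=c$ for all $\alpha\in K$ and all $s\in C$ in the layer of $\alpha$. We use strong induction on the number of unsettled MECs. Let $D$ be the set of states outside the settled MECs.

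**Step 1: Creating slack.** Put $\gamma=\delta/(4+4\max\phi)$ and
$$
\tilde\alpha=\alpha+\gamma(\alpha^2-\phi)-\tfrac34\delta .
$$
Then
$$
\alpha-\delta\le\tilde\alpha\le\alpha-\delta/2.\tag{6}
$$
Since $R_t$ is a nonnegative submartingale, $\mathbf E[R_{t+1}^2-R_t^2]\ge\mathbf E(R_{t+1}-R_t)^2$. Together with (4), this shows that from memory $\alpha$ and state $s$, against every adversary,
$$
\mathbf E\,\tilde A_k(S_k)\ge\tilde\alpha(s)+\gamma\,g_k(\alpha,s),\tag{7}
$$
where
$$
g_k(\alpha,s)=\min\mathbf E\sum_{t<k}\Big((R_{t+1}-R_t)^2+\mathbf 1\{m_t\text{ is external}\}\Big).
$$
The minimum is over adversaries, and is attained by one of the finitely many pure $k$-step strategies. It is nondecreasing in $k$.

For each $\alpha\in K$, we will construct a vector $\alpha^+$ such that
$$
\tilde\alpha'\le\alpha^+\quad\text{for all }\alpha'\text{ in a neighborhood of }\alpha\text{ in }K.\tag{8}
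$$

**Step 2: The case of strict slack.** Suppose that, for some $k\ge1$, we have $g_k(\alpha,s)>0$ for all $s\in D$ in the layer of $\alpha$. Let $\alpha^+$ be the root of the $k$-step backward recursion with terminal vectors $\tilde\alpha_{\mathfrak h}$.

By (7), $\alpha^+\ge\tilde\alpha$, with strict inequality on $D$. Outside $D$, all members of $K$ on this layer agree. Continuity gives (8).

**Step 3: Otherwise, another MEC becomes settled.** In the remaining case, some $s\in D$ has $g_k(\alpha,s)=0$ for all $k$. By König's lemma, some adversary starting at $s$ almost surely uses only internal moves and keeps $R_t=c:=\alpha(s)$ forever. In particular, $s$ lies in an unsettled MEC $C$.

Every observation is always possible, so every feasible history has positive probability against this adversary. Hence each feasible $\mathfrak h$ has a state $s_{\mathfrak h}\in C$ such that, from $(\mathfrak h,s_{\mathfrak h})$, the adversary can keep $R_t=c$ forever.

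We claim that
$$
\alpha_{\mathfrak h}(s')\le c\tag{9}
$$
for every feasible $\mathfrak h$ and every $s'\in C$ in the corresponding layer.

Start from $(\mathfrak h,s')$. Let the adversary choose internal moves uniformly until the state equals $s_{\mathfrak h'}$, where $\mathfrak h'$ is the current history. From then on, it keeps $R_t=c$.

Under uniform internal moves, each internal edge occurs jointly with any given observation with probability at least some $\rho>0$, whatever the action. Fix a sequence of $k_0$ observations. For each feasible accompanying sequence of actions, (P) supplies a path that ends at the required state $s_{\mathfrak h'}$. Summing over the action sequences shows that the switch occurs within $k_0$ steps with probability at least $\rho^{k_0}$.

This bound holds from every such starting point, so the switch occurs almost surely. Thus $R_t\to c$, and (9) follows because $R_t$ is a bounded submartingale.

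Now start from $(\alpha,s)$ and let the adversary choose internal moves uniformly forever. By (9), $R_t\le c$, while $\mathbf ER_t\ge c$. So $R_t=c$ almost surely. By (P), for $t\ge k_0$, every feasible history of length $t$ occurs with positive probability jointly with every state of $C$ in that layer. Therefore
$$
\alpha_{\mathfrak h}=c\ \text{ on }C\qquad\text{whenever }\mathfrak h\text{ is feasible and }|\mathfrak h|\ge k_0 .
$$

The closure $K'\subseteq K$ of these vectors is compact and self-generating, and it has fewer unsettled MECs. Apply the induction hypothesis to $K'$ with accuracy $\delta/4$, and prepend $k_0$ steps of backward recursion. This gives a finite self-generating set that contains a vector $\alpha^+\ge\alpha-\delta/4$. Now (6) gives (8).

**Step 4: Closing the construction.** Cover $K$ by finitely many of the neighborhoods in (8). Let $F$ contain all vectors constructed for their centers, except the terminal vectors of Step 2.

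By (8), each omitted terminal vector is dominated by a root in $F$. Replacing it by that root preserves (5), so $F$ is self-generating. The required approximation follows from (6) and (8). ∎

**Theorem IV.3.** Given a trembling parity game and a rational $\delta>0$, one can compute a finite-memory policy with rational probabilities, together with its exact guarantee $v$, such that the value of the game is at most $v+\delta$.

*Proof.* Let $K_0$ be the set of nonnegative vectors, and let $K_{T+1}$ consist of the members of $K_0$ generated by members of $K_T$. These sets are compact, decreasing and effectively semialgebraic. Their intersection $K_\infty$ is self-generating, by compactness.

Let $v_T$ be the maximum of $\alpha(s_0)$ over the members of $K_T$ on the initial layer. Then $v_T\downarrow v_\infty$. By induction on $T$, the worst-case probabilities with which any given policy avoids $B$ for $T$ steps form a member of $K_T$. So each $v_T$ bounds the value from above.

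Enumerate pairs consisting of a horizon $T$ and a finite-memory policy with rational probabilities. Compute the guarantee $v$ of the policy by solving a finite Markov decision process. Stop when $v_T\le v+\delta$, which is decidable in the theory of the reals. The output is then correct.

For termination, Lemma IV.2 applied to $K_\infty$ gives a finite-memory policy that guarantees $v_\infty-\delta/3$. Its guarantee is a minimum, over finitely many positional adversaries, of avoidance probabilities in finite Markov chains. These are continuous in the action distributions as long as their supports are fixed. So rational probabilities suffice to guarantee $v_\infty-2\delta/3$. Finally, $v_T\le v_\infty+\delta/3$ for large $T$. ∎

### C. Construction of Robustly Complete Controllers

**Theorem IV.4.** Let $p$ be a positive integer and let (1) satisfy Assumption II.1. Given an ω-regular specification $\Psi$ and rationals
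$$0\le\vartheta_1<\vartheta_2,\qquad 0\le\varsigma_1<\varsigma_2,\qquad\delta>0,$$
one can compute a randomized finite-memory policy $\kappa$ and a rational $v$ such that
$$
V_p(\vartheta_2,\varsigma_2)-\delta\le v\le V_p^\kappa(\vartheta_1,\varsigma_1).
$$

*Proof.* Let $\eta=\frac14\min(\vartheta_2-\vartheta_1,\varsigma_2-\varsigma_1)$, and put
$$
r_1=\vartheta_1+\eta,\quad r_2=\vartheta_2-2\eta,\quad r'_1=\varsigma_1+2\eta,\quad r'_2=\varsigma_2-\eta .
$$
Then $r_1<r_2$ and $r'_1<r'_2$. Let $\Lambda$ bound the finitely many distances that occur in Definition III.1. Choose a rational $\varepsilon\in(0,1)$ with
$$r_1^p+\varepsilon\Lambda^p\le r_2^p,\qquad (r'_1)^p+\varepsilon\Lambda^p\le(r'_2)^p.$$
Mixing couplings gives, for every cell $q$,
$$
\begin{aligned}
(1-\varepsilon)\mathcal P_{r_1}(q,a)+\varepsilon\mathfrak P(Q)&\subseteq\mathcal P_{r_2}(q,a),\\
(1-\varepsilon)\mathcal H_{r'_1}(q)+\varepsilon\mathfrak P(O)&\subseteq\mathcal H_{r'_2}(q).
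\end{aligned}\tag{10}
$$

Define a game $G$ on the product of $Q$ and the automaton for $\Psi$. A move at a state over $q$ selects a vertex $\mu_{a'}$ of $\mathcal P_{r_1}(q,a')$ for every action $a'$, and a vertex $\nu_{q'}$ of $\mathcal H_{r'_1}(q')$ for every $q'$. Under action $a$, the next abstract state has law
$$
(1-\varepsilon)\mu_a+\frac{\varepsilon}{|\mathit{Act}|}\sum_{a'}\mu_{a'} .
$$
Given that this state is $q'$, the observation has law $(1-\varepsilon)\nu_{q'}+\varepsilon\operatorname{Unif}(O)$. The game is trembling. Let Theorem IV.3 return a policy $\kappa_G$ with guarantee $v$.

*Completeness.* By (10), the adversary of $\mathbb{IA}(r_2,r'_2)$ can reproduce every move of $G$. With Lemma III.2, this gives
$$
V_p(\vartheta_2,\varsigma_2)\le\hat V(r_2,r'_2)\le\operatorname{val}(G)\le v+\delta .
$$

*Soundness.* Let $\kappa$ run $\kappa_G$ through two noisy channels. Each outgoing action and each incoming quantized observation is independently replaced, with probability $\varepsilon$, by a uniform one. The policy $\kappa_G$ is not told when this happens.

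Fix an adversary of $\mathbb{IA}(r_1,r'_1)$. Condition on the whole past and on the action $a$ proposed by $\kappa_G$. The adversary responds to each applied action $a'$ with some $\mu_{a'}\in\mathcal P_{r_1}(q,a')$. Given the next state $q'$, the law of the observation before replacement is an average over $a'$ of members of $\mathcal H_{r'_1}(q')$. It is therefore some $\nu_{q'}\in\mathcal H_{r'_1}(q')$.

Decompose all the $\mu_{a'}$ and $\nu_{q'}$ independently into vertices. This expresses the step seen by $\kappa_G$ as a mixture of moves of $G$. It remains such a mixture after conditioning only on the history of $G$. Hence $\kappa$ guarantees $v$ on $\mathbb{IA}(r_1,r'_1)$, and Lemma III.2 transfers this guarantee to (1). ∎

**Remark IV.5.** For $p<\infty$ and $\vartheta>0$, a perturbation can push the state out of $\mathcal W$ with a fixed positive probability at each step. Specifications that forbid exit forever therefore have robust value 0, also under full observation. Theorem IV.4 is informative for tasks such as reach-avoid and assume-guarantee specifications. Perpetual safety calls for bounded perturbations, to which we now turn.

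## V. FAILURE OF ROBUST COMPLETENESS UNDER BOUNDED PERTURBATIONS

### A. The Plant

Let $X=(c,e,z,d)$, $\mathcal U=\{0,1\}$, $\mathcal W=[-1,2]^4$ and $x_0=(0,0,0,1)$. The unperturbed system is
$$
\begin{aligned}
c_{t+1}&=u_t, & z_{t+1}&=\operatorname{sat}(2z_t+d_t-3u_t),\\
e_{t+1}&=w_t, & d_{t+1}&=d_t/2,
\end{aligned}
\qquad Y_t=X_t+\sigma\beta_t .\tag{11}
$$
Here $w_t$ is uniform on $[0,1]$, and $\operatorname{sat}$ is the projection onto $[0,1]$. Perturbations are added as in (1).

The label records the bits $\bar c=\mathbf 1\{c\ge1/2\}$ and $\bar e=\mathbf 1\{e\ge1/2\}$, whether $z\ge1/3$, and whether $z\ge2/3$. Assumption II.1 holds for every $p$ and every rational $\sigma$.

We will use this plant to produce coins that neither side can exploit. Each coin is the parity of many bits $\bar e_t$, plus a bit that the controller supplies afterwards. The controller's bit cancels any bias introduced by the perturbation. In the unperturbed plant, $z$ forces ever longer parities, which hide the coins from the controller.

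### B. The Specifications

The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over finite words. For rational transition probabilities, whether the value equals 1 is undecidable [19], and in fact $\Pi^0_2$-complete [20]. The latter result is phrased in [20] for the complementary problem, isolation of the cut-point.

We may assume that the automaton $\mathcal A$ has alphabet $\{0,1\}^k$, that only nonempty words are considered, and that each transition is determined by the letter and one fair coin.

Indeed, let $n$ be a common denominator of the probabilities, and add a filler letter. After an original letter, the automaton uses the coins of subsequent fillers to draw uniformly from $\{1,\dots,n\}$ by rejection sampling. It then performs the original transition. It ignores all other fillers, and rejects if a draw is interrupted or unfinished. The outcome of a draw is independent of its duration, so the value is unchanged. Duplicating letters makes the alphabet size a power of two.

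Define $\Psi_{\mathcal A}$ by a deterministic monitor that reads the labels of $X_1,X_2,\dots$. It stores a state of $\mathcal A$, initially the initial state, and a bit $\mathsf b$. It has two sinks, Win and Lose. Outside the sinks, the label of $\Delta$ leads to Win. Otherwise it works in rounds, each starting in Wait with $\mathsf b=0$.

- **Wait.** If $\bar c=1$, go to Lose. Otherwise replace $\mathsf b$ by $\mathsf b\oplus\bar e$, and go to Hold if $z\ge1/3$.
- **Hold.** If $\bar c=1$, go to Read. Otherwise go to Win if $z<2/3$, and stay if $z\ge2/3$.
- **Read.** Read the next $k+3$ values of $\bar c$ as a pad bit $\mathsf p$, a letter, an end flag and a closing bit. If the closing bit is 0, go to Lose. Otherwise update $\mathcal A$ with this letter and the coin $\mathsf b\oplus\mathsf p$. If the end flag is 1, test the state of $\mathcal A$: go to Lose if it is rejecting, and otherwise signal a *success* and reset $\mathcal A$. Then start a new round.

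The monitor accepts if it reaches Win, eventually remains in Wait, or signals infinitely many successes. This is a parity condition: successes have priority 2, Wait and Win have priority 0, and everything else has priority 1. The construction does not depend on $\sigma$ or on the radii.

### C. The Reduction

**Lemma V.1.** Let $\varsigma<1/6$ and suppose that $\mathcal A$ has value 1. For every $\delta>0$, some policy satisfies $\Psi_{\mathcal A}$ with probability at least $1-2\delta$ against every perturbation for which
$$
\bar c_{t+1}=u_t\quad\text{and}\quad\mathbf E[|\zeta_{t+1}|\mid\mathcal F'_t]\le\varsigma\qquad\text{for all }t.\tag{12}
$$

*Proof.* Assume $\delta<1$. Choose nonempty words such that the $i$th is accepted with probability at least $1-\delta2^{-i}$. The policy transmits these words in order, one letter per round.

Let $\chi$ be the projection onto $[-M,M]$. Take $M$ so large that
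$$\gamma:=\mathbf E\chi(1/6+\sigma\beta)-\varsigma>0,$$
where $\beta$ is a scalar standard Gaussian. Put $\chi_t=\chi(Y^z_t-1/2)$, where $Y^z_t$ is the measurement of $z_t$. Since $\chi$ is odd, monotone and 1-Lipschitz,
$$
\mathbf E[\chi_t\mid\mathcal F'_{t-1}]\le-\gamma\ \text{ if }z_t<\tfrac13,\qquad
\mathbf E[\chi_t\mid\mathcal F'_{t-1}]\ge\gamma\ \text{ if }z_t\ge\tfrac23.\tag{13}
$$
Let $\lambda=2\gamma/M^2$, and define $H_j$ by $\exp(-\lambda H_j)=\delta2^{-j}$.

Suppose the policy starts its $j$th round at time $T$. It plays 0 until the sum $\Sigma_t=\chi_{T+1}+\dots+\chi_t$ reaches $H_j$. We call this an *alarm*. It then plays 1, a fresh fair pad bit, the next letter, the appropriate end flag, and 1. This ends the round.

An alarm at time $t$ is *false* if $z_{T+1},\dots,z_t<1/3$. By (13) and Hoeffding's lemma, $\exp(\lambda\Sigma_t)$, frozen just before $z$ first reaches $1/3$, is a supermartingale. The maximal inequality bounds the probability of a false alarm in round $j$ by $\delta2^{-j}$. So the total probability of a false alarm is at most $\delta$.

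Until a false alarm occurs or a sink is reached, the policy and the monitor have the same rounds. If the monitor remains in Hold forever, then eventually $z_t\ge2/3$. By (13) and the strong law for bounded martingale differences, an alarm then occurs almost surely. So remaining in Hold forever has probability zero.

In each round, $\mathsf b$ is fixed before the pad is drawn. Each coin is therefore uniform conditionally on the past. If only finitely many coins are produced, extend them by independent fair bits. The resulting sequence is i.i.d. and fair, so it leads $\mathcal A$ to accept all the chosen words with probability at least $1-\delta$.

Outside events of total probability $2\delta$, the monitor therefore reaches Win, remains in Wait, or signals infinitely many successes. ∎

**Lemma V.2.** Let $\sigma>0$. If $\mathcal A$ has value $v_{\mathcal A}<1$, then every policy satisfies $\Psi_{\mathcal A}$ with probability zero on the unperturbed plant (11).

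*Proof.* Here $d_t=2^{-t}$, and the input 1 resets $z$ to zero. Because of the initial condition and the closing bit, every round starts at a time $T$ with $z_T=0$.

While the input is 0, $z$ becomes positive and then at least doubles until it saturates. So the monitor cannot remain in Wait forever and cannot reach Win. Acceptance therefore requires infinitely many successes.

Moreover, $z_{T+i}\le2^{-T}(2^i-1)<1/3$ for $i\le T-2$. Hence, in a completed round that starts at $T$, the bit $\mathsf b$ includes
$$
\bar e_{T+1}\oplus\dots\oplus\bar e_{2T-2}.\tag{14}
$$

Realize the policy by an independent random seed. Let $\mathcal G$ be generated by this seed, all measurements $Y^e_t$ of the second coordinate, and all sensor noises in the other coordinates. By induction on time, all inputs and all $c_t,z_t,d_t$ are $\mathcal G$-measurable.

The pairs $(\bar e_t,Y^e_t)$ are i.i.d. and independent of the seed and the other sensor noises. So, conditionally on $\mathcal G$, the bits $\bar e_t$ are independent, with biases
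$$
\theta_t=\big|\mathbf E[(-1)^{\bar e_t}\mid Y^e_t]\big| .
$$
The $\theta_t$ are i.i.d. Since the Gaussian density is positive everywhere, $\bar\theta:=\mathbf E\theta_t<1$. Therefore
$$
\mathbf E\sum_{T\ge2}\ \prod_{t=T+1}^{2T-2}\theta_t=\sum_{T\ge2}\bar\theta^{\,T-2}<\infty.\tag{15}
$$

Consider the variant of the monitor that resets $\mathcal A$ and continues even when a word is rejected. Its rounds, pads, letters and end flags are $\mathcal G$-measurable. The specification holds only if this variant completes infinitely many words and all of them are accepted.

Condition on $\mathcal G$, and suppose that infinitely many words are completed. The coins use disjoint sets of bits $\bar e_t$, so they are independent. Biases multiply under $\oplus$, and distinct rounds have distinct starting times. By (14) and (15), the biases of the coins are almost surely summable.

Coupling with fair coins shows that a word is accepted with conditional probability at most $v_{\mathcal A}$ plus the sum of the biases of its coins. For all but finitely many words, this is at most $(1+v_{\mathcal A})/2<1$. The acceptance events are conditionally independent, so the probability that all of them occur is zero. ∎

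**Theorem V.3.** Consider the fixed plant (11), with any $\sigma>0$, $0\le\vartheta<1/2$ and $0\le\varsigma<1/6$. Given an ω-regular specification, it is $\Pi^0_2$-hard to distinguish
$$
V_\infty(\vartheta,\varsigma)=1\qquad\text{from}\qquad V_{\rm nom}=0,
$$
where both values are taken over randomized policies.

*Proof.* Bounded perturbations of these radii satisfy (12). By Lemmas V.1 and V.2, the computable map $\mathcal A\mapsto\Psi_{\mathcal A}$ sends automata of value 1 to the first case, and all other automata to the second. ∎

For the same plant and positive rational radii, Proposition III.3 decides this problem when $\sigma=0$, since $V_\infty(\vartheta,\varsigma)\le V_\infty(\vartheta,0)$. Theorem IV.4 decides its analogue for every finite $p$ and rational $\sigma$.

**Corollary V.4.** In the setting of Theorem V.3, no recursively enumerable set of specifications contains all those of robust value 1 and none of nominal value 0.

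*Proof.* Such a set would make the value 1 problem recursively enumerable, contradicting its $\Pi^0_2$-hardness. ∎

The obstruction is therefore not a poor choice of grid. Consider any sound procedure that refines abstractions of the state or the filter, or searches for checkable certificates. Even with unlimited running time, it fails to certify a positive nominal value for some specification whose robust value is 1.

**Remark V.5** (Deterministic policies). Suppose that $\zeta_t$ must be chosen before $\beta_t$ is drawn, as when it is an independent sequence. Then Theorem V.3 also holds for deterministic policies, the class used in [6]. In round $j$, take as pad the parity of $\lfloor n_jY^c\rfloor$, where $Y^c$ is the first measurement of $c$ after the alarm. Its conditional bias tends to zero as $n_j\to\infty$, uniformly in the Gaussian mean. Choosing the biases to sum to at most $\delta$ costs a further $\delta$ in Lemma V.1.

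**Remark V.6** (Confidence objectives). Section V of [6] asks that the posterior $\mathbf P(X\vDash\Psi\mid Y)$ exceed a threshold with a prescribed confidence. Our reduction covers every threshold and confidence in $(0,1)$. If $\mathbf P(X\vDash\Psi)$ is close enough to 1, Markov's inequality gives the requirement. If it is 0, the posterior vanishes almost surely.

**Remark V.7** (Specifications on inputs). Lemma V.1 needs only (12). If a specification may refer to the applied inputs, it can use them in place of $\bar c$, and the hardness then holds for every finite $p$ too. So the restriction to state labels in Theorem IV.4 is necessary. That theorem works because, by (10), an $\mathcal L^p$ perturbation can occasionally imitate any other input.

## VI. CONCLUSION

Under noisy observations, robust completeness depends on more than the accuracy of a discretization. With a finite moment bound on the perturbations, the margin also pays for random trembles of inputs and measurements, and these make finite memory nearly optimal. With an almost sure bound, arbitrarily small Gaussian measurement noise can turn a decidable synthesis problem into a $\Pi^0_2$-hard one.

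Several questions remain. The algorithm of Theorem IV.4 terminates, but our proof gives no explicit bound on time or memory, and it does not treat the confidence objective. The specifications in Theorem V.3 count modulo 2, so we do not obtain hardness for linear temporal logic. We also leave open the case of deterministic policies facing bounded perturbations that see the current sensor noise.
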